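# Online Advertising with Spatial Interactions: A Truthful 4-Approximation and Hardness Beyond 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Nearest-Neighbor model of Aggarwal, Wang and Zhao. Ad slots are points of a metric space, and the value of a displayed ad is multiplied by its distance to the closest other ad. Their main theorem is a randomized 18-approximation of the optimal welfare.

We give a deterministic combinatorial 4-approximation for all metrics and all nonnegative valuations. We obtain the same ratio with a polynomial-time mechanism that is truthful in expectation, even when an advertiser's values for all slots are private. The factor 4 is exactly the integrality gap of the underlying linear program. When each value is the product of a private advertiser parameter and a public slot weight, we give a deterministic truthful $(4+\varepsilon)$-approximation for every fixed $\varepsilon>0$.

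We also show that, for an absolute constant $\gamma>0$, no polynomial-time algorithm achieves ratio $2+\gamma$ in the general model unless P = NP. The best possible ratio therefore exceeds 2 and is at most 4. We do not determine it.

## 1 Introduction

Ads on the same page draw on the attention of the same user, so a platform that fills one more slot may lower the value of the slots around it. Aggarwal, Wang and Zhao [AWZ26] model this effect by placing the slots in a metric space and discounting each ad according to its distances from the other ads. They show that multiplying all these distances makes welfare essentially inapproximable. When only the nearest ad matters, they obtain an 18-approximation.

The known lower bound for the latter model is 2. It holds under the planted clique conjecture, already when all values are equal [BGMS16]. This leaves two questions: *how much of the factor 18 is necessary, and do heterogeneous advertisers push the threshold above 2?* We reduce 18 to 4, with or without incentive constraints, and answer the second question affirmatively.

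### 1.1 Our Model

There are $n$ advertisers and $m$ slots. The slots carry a metric $d$ of diameter at most 1, and advertiser $i$ has value $v_{i,j}\ge0$ for slot $j$. All input numbers are rational. An allocation is a matching $M\subseteq[n]\times[m]$, and $S(M)$ is its set of occupied slots.

**Nearest-Neighbor model.** The discount of a slot $j\in S$ is
$$\delta(j,S):=\min\big(\{1\}\cup\{d(j,j'):j'\in S\setminus\{j\}\}\big).$$
The *exposure* $y(M)\in\mathbb R^{n\times m}$ has entry $\delta(j,S(M))$ at each pair $(i,j)\in M$ and is zero elsewhere. The welfare of $M$ is
$$\mathsf{SW}(M):=v\cdot y(M),$$
and $\mathsf{OPT}$ is its maximum over all matchings. Deleting an ad never decreases the exposure of a remaining ad.

**Allocation and auction.** In the allocation problem, $v$ is known. In the auction problem, the row $v_i=(v_{i,1},\dots,v_{i,m})$ is private to advertiser $i$, whose utility is $v_i\cdot y_i(M)$ minus its payment. A mechanism is *truthful in expectation* if reporting $v_i$ maximizes expected utility for all reports of the others. Our mechanisms use only the given slots and advertisers.

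### 1.2 Our Results

**A 4-approximation for general valuations.** Our first result improves the main theorem of [AWZ26] under the same assumptions.

> **Result 1.1** (Informal Theorems 2.1 and 2.5). The Nearest-Neighbor model has a deterministic 4-approximation that uses $O(m^2(n+m))$ arithmetic operations. It also has a polynomial-time 4-approximate mechanism that is truthful in expectation.

The algorithm of [AWZ26] loses a factor 2 in a reduction to disk selection and a factor 9 in rounding a linear program. We keep the reduction and replace the rounding by the local-ratio technique, which loses a factor 2. No analysis against this program can give less than 4 overall (Proposition 2.8).

Truthfulness needs a separate argument. The proof in [AWZ26] adds auxiliary slots to the metric, shows that total welfare is monotone in the values, and invokes Myerson's lemma. That lemma concerns one-dimensional types and the monotonicity of each bidder's own allocation, so we do not rely on this proof. We instead build a lottery whose expected exposure is *exactly* one quarter of the fractional exposure, and then charge VCG payments. The obstacle is that removing an ad raises the exposure of other ads. Lemma 2.7 overcomes it.

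**Deterministic truthfulness for factorized valuations.** Suppose $v_{i,j}=\theta_iu_j$, where $\theta_i$ is private and $u_j$ is public. For this case [AWZ26] also give simpler auctions, with ratio $O(\log m)$ for arbitrary values and 504 for independent values from known distributions. Both select one slot set before seeing the bids. We select polynomially many.

> **Result 1.2** (Informal Theorem 3.1). For factorized valuations and every fixed $\varepsilon>0$, there is a deterministic polynomial-time $(4+\varepsilon)$-approximate mechanism that is truthful in dominant strategies. It needs no prior.

**The ratio 2 is out of reach.** Our lower bound is larger than that of [BGMS16] and rests on a weaker assumption. Unlike theirs, it uses heterogeneous advertisers.

> **Result 1.3** (Informal Theorem 4.1). For an absolute constant $\gamma>0$, the allocation problem with general valuations has no polynomial-time $(2+\gamma)$-approximation unless P = NP.

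The reduction places independent-set instances at two distance scales. The small scale costs a factor of nearly 2. The large scale forces a further loss through conflicts between two kinds of advertisers. The constant $\gamma$ is small, and we do not optimize it.

### 1.3 Related Work

**Diversity in metric spaces.** With equal values, the objective is known as sum-min or remote-pseudoforest diversity. Bhaskara, Ghadiri, Mirrokni and Svensson [BGMS16] introduced the ball relaxation on which both [AWZ26] and this paper build. They obtained ratio $2e$ under a cardinality constraint and 8 under a matroid constraint. See [MN23] for further algorithms, and [MNS26, MTW26] for the related max-min objective under partition constraints.

**Local ratio.** Algorithm 1 adapts the two-phase stack algorithm for job interval selection of Bar-Noy et al. [BBFNS01] and Berman and DasGupta [BD00]. Advertisers play the role of jobs, and the order by radius replaces the order by finishing time. Comparing local ratio with a fractional solution goes back to [BHNSS06]. See [YB12] for general elimination orders.

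**Truthful mechanisms.** Section 2.3 follows Lavi and Swamy [LS11], who use the convex decomposition of Carr and Vempala [CV02]. Their packing framework lets a winner be removed without affecting anyone else, which fails here. Random thinning has recently been used to obtain exact click rates in cascade auctions [JGC26, LLZHQ26], and Lemma 2.7 serves the same purpose for spatial discounts. Section 3 combines maximal-in-range mechanisms [NR07] with the sparsification of ordered weights used by Chakrabarty and Swamy [CS19].

## 2 A 4-Approximation for the Nearest-Neighbor Model

In this section we prove Result 1.1. We first treat the allocation problem and then turn its algorithm into a mechanism.

### 2.1 The Allocation Problem

**Theorem 2.1.** *For every metric and all nonnegative valuations, a deterministic algorithm finds a matching $M$ with*
$$\mathsf{SW}(M)\ge \mathsf{LP}(v)/4\ge\mathsf{OPT}/4,$$
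*where $\mathsf{LP}(v)$ is defined below. It uses $O(m^2(n+m))$ arithmetic operations on numbers of polynomial size.*

We use the geometric formulation of [AWZ26], with an additional radius 1 to account for an ad displayed alone.

**Definition 2.2** (Disks). A *disk* is a triple $e=(i_e,j_e,r_e)$ consisting of an advertiser, a slot and a number $r_e\in\{1\}\cup\{d(j_e,j'):j'\ne j_e\}$. Its weight and its ball are
$$w_e:=v_{i_e,j_e}\,r_e,\qquad B_e:=\{c\in[m]:d(j_e,c)<r_e/2\}.$$
A set $A$ of disks is *separated* if all distinct $e,f\in A$ satisfy $i_e\ne i_f$ and $j_f\notin B_e$.

Let $P$ be the polytope of vectors $x\ge0$, indexed by disks, such that
$$\sum_{e:\,i_e=i}x_e\le1\quad\forall i\in[n],\qquad\qquad \sum_{e:\,c\in B_e}x_e\le1\quad\forall c\in[m].$$
Set $\mathsf{LP}(v):=\max_{x\in P}\sum_e w_ex_e$. The polytope $P$ does not depend on $v$.

**Lemma 2.3.** *We have $\mathsf{OPT}\le\mathsf{LP}(v)$. If $A$ is separated, then $M_A:=\{(i_e,j_e):e\in A\}$ is a matching and $\mathsf{SW}(M_A)\ge w(A)/2$.*

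This is essentially the reduction of [AWZ26], and we prove it in Appendix A.1. The improvement comes from the next lemma.

**Lemma 2.4.** *Algorithm 1 returns a separated set $A$ with $w(A)\ge\mathsf{LP}(v)/2$, within the time bound of Theorem 2.1.*

*Proof of Theorem 2.1.* Return $M_A$. The two lemmas give $\mathsf{SW}(M_A)\ge w(A)/2\ge\mathsf{LP}(v)/4\ge\mathsf{OPT}/4$. ∎

### 2.2 Proof of Lemma 2.4 via Local Ratio

The algorithm keeps a price $\alpha_i$ for each advertiser and a price $\beta_c$ for each slot. We write $\beta(B)=\sum_{c\in B}\beta_c$.

> **Algorithm 1: Disk selection**
>
> 1. Set all prices to zero and start with an empty stack.
> 2. Process the disks in nondecreasing order of $r_e$. For disk $e$, compute
> $$g_e:=w_e-\alpha_{i_e}-\beta(B_e).$$
> If $g_e>0$, push $e$ and add $g_e$ to both $\alpha_{i_e}$ and $\beta_{j_e}$.
> 3. Set $A=\varnothing$ and pop the stack until it is empty. Add a popped disk $f$ to $A$ unless some $e\in A$ has $i_e=i_f$ or $j_f\in B_e$.
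> 4. Return $A$.

Let $Z$ be the set of pushed disks and let $\Gamma:=\sum_{f\in Z}g_f$. Write $f\prec e$ if $f$ was processed before $e$.

**Feasibility.** Let $f\prec e$ both belong to $A$. Since $e$ was popped first, $i_e\ne i_f$ and $j_f\notin B_e$. Hence $d(j_e,j_f)\ge r_e/2\ge r_f/2$, so also $j_e\notin B_f$. Thus $A$ is separated.

**The value of $A$.** For $e\in Z$, the definition of $g_e$ reads
$$w_e=g_e+\sum_{f\in Z:\ f\prec e,\ i_f=i_e}g_f+\sum_{f\in Z:\ f\prec e,\ j_f\in B_e}g_f. \tag{1}$$
Every $f\in Z\setminus A$ was rejected because of some $e\in A$ with $f\prec e$, and $g_f$ appears in (1) for that $e$. All terms are nonnegative. Summing (1) over $e\in A$ therefore gives $w(A)\ge\Gamma$.

**The value of the linear program.** Immediately after $e$ is processed, $w_e\le\alpha_{i_e}+\beta(B_e)$. Prices never decrease, so this also holds at the end. For every $x\in P$,
$$\sum_e w_ex_e\le\sum_i\alpha_i\sum_{e:\,i_e=i}x_e+\sum_c\beta_c\sum_{e:\,c\in B_e}x_e\le\sum_i\alpha_i+\sum_c\beta_c=2\Gamma .$$
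Hence $\mathsf{LP}(v)\le2\Gamma\le2w(A)$.

**Efficiency.** Sort the at most $m^2$ pairs $(j,r)$ by $r$. The $n$ disks of one pair share a ball, so we compute its price once in $O(m)$ operations and update it as we run through the advertisers. Step 3 marks the used advertisers and the covered slots, and accepts at most $m$ disks. The total is $O(m^2(n+m))$ operations.

Every price is an integer combination of the weights and lies between 0 and their sum. All numbers therefore have polynomial size. ∎

### 2.3 Converting the Algorithm to a Truthful Mechanism

**Theorem 2.5.** *For every metric and arbitrary private nonnegative valuations, there is a mechanism that is truthful in expectation and has expected welfare $\mathsf{LP}(v)/4\ge\mathsf{OPT}/4$. Payments are nonnegative, and truthful advertisers have nonnegative expected utility. The payments and an explicit lottery over matchings are computed in deterministic polynomial time.*

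For $x\in P$, define the fractional exposure $q(x)$ by
$$q(x)_{i,j}:=\sum_{e:\ i_e=i,\ j_e=j}r_ex_e .$$
Let $Q:=\{q(x):x\in P\}$, so that $\mathsf{LP}(v)=\max_{q\in Q}v\cdot q$. We implement $q/4$ exactly in two steps. The first is the argument of [CV02], which we give in Appendix A.2.

**Lemma 2.6.** *Given a rational $q\in Q$, one can find in polynomial time matchings $M_1,\dots,M_s$ and a probability vector $\lambda$ such that $\sum_\ell\lambda_\ell\,y(M_\ell)\ge q/4$ coordinatewise.*

The second step removes the excess. Independent deletion with the obvious probabilities would not do so, because the surviving ads gain exposure. We use a nested sequence of deletions.

**Lemma 2.7** (Exact thinning). *Given a matching $M$ and a rational vector $z$ with $0\le z\le y(M)$, one can find in polynomial time a lottery over at most $|M|+1$ submatchings of $M$ whose expected exposure is exactly $z$.*

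*Proof.* Set $z^0=z$. While $z^t\ne0$, let $N_t\subseteq M$ be the support of $z^t$ and set
$$p_t:=\min_{a\in N_t}\frac{z^t_a}{y_a(N_t)},\qquad z^{t+1}:=z^t-p_t\,y(N_t).$$
The denominators are positive because distinct slots have positive distance. Each step keeps the vector nonnegative and strictly shrinks its support. After at most $|M|$ steps we thus have $z=\sum_tp_t\,y(N_t)$.

It remains to show $\sum_tp_t\le1$. This is clear if $z=0$. Otherwise take a pair $a$ in the last set $N_t$. It belongs to all the sets $N_t$, and $y_a(N_t)\ge y_a(M)$ because $N_t\subseteq M$. Therefore
$$y_a(M)\ \ge\ z_a\ =\ \sum_tp_t\,y_a(N_t)\ \ge\ y_a(M)\sum_tp_t .$$
Output $N_t$ with probability $p_t$, and the empty matching with the remaining probability.

Choosing one coordinate that vanishes at each step shows that the $p_t$ solve a nonsingular triangular system whose data are exposures and entries of $z$. They therefore have polynomial size. ∎

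*Proof of Theorem 2.5.* Given reports $b$, compute $q^*\in\arg\max_{q\in Q}b\cdot q$ by linear programming. Apply Lemma 2.6 to $q^*$, and put $\bar y:=\sum_\ell\lambda_\ell\,y(M_\ell)$.

For each pair $a\in[n]\times[m]$, let $\kappa_a:=q^*_a/(4\bar y_a)$ if $\bar y_a>0$, and let $\kappa_a:=0$ otherwise. Then $\kappa_a\in[0,1]$ and $\kappa_a\bar y_a=q_a^*/4$. Choose $M_\ell$ with probability $\lambda_\ell$, and apply Lemma 2.7 to it with $z_a=\kappa_a\,y_a(M_\ell)$. The resulting matching $M$ satisfies
$$\mathbb E[y(M)]=q^*/4. \tag{2}$$

Charge advertiser $i$
$$\pi_i:=\frac14\Big(\mathsf{LP}(0,b_{-i})-\sum_{k\ne i}b_k\cdot q^*_k\Big),$$
which is nonnegative because $q^*\in Q$. By (2), an advertiser with true values $v_i$ has expected utility
$$\frac14\Big(v_i\cdot q_i^*+\sum_{k\ne i}b_k\cdot q^*_k-\mathsf{LP}(0,b_{-i})\Big).$$
The last term does not depend on its report, and neither does $Q$. Reporting $v_i$ makes $q^*$ maximize the sum of the first two terms over $Q$. So truthful reporting is optimal, and it yields utility
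$$\tfrac14\big(\mathsf{LP}(v_i,b_{-i})-\mathsf{LP}(0,b_{-i})\big)\ge0 .$$
When everyone is truthful, (2) gives expected welfare $\mathsf{LP}(v)/4$. ∎

Any further improvement must use a stronger benchmark, as we prove in Appendix A.3.

**Proposition 2.8.** *The supremum of $\mathsf{LP}(v)/\mathsf{OPT}$ over instances with $\mathsf{OPT}>0$ is 4.*

## 3 A Deterministic Mechanism for Factorized Valuations

In this section $v_{i,j}=\theta_iu_j$, where $\theta_i\ge0$ is private and $u_j\ge0$ is public.

**Theorem 3.1.** *For factorized valuations and every rational $\varepsilon\in(0,1/6]$, there is a deterministic mechanism with approximation ratio $4/(1-3\varepsilon)\le4+24\varepsilon$ that is truthful in dominant strategies and individually rational. Its running time is $(m/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size.*

**Representing the objective.** Let $N:=\min\{n,m\}$. For a slot set $S$ with $|S|\le N$, let $z(S)\in\mathbb R^N$ list the numbers $u_j\,\delta(j,S)$, $j\in S$, in nonincreasing order, padded with zeros. Let $\theta^\downarrow$ list the $N$ largest advertiser parameters in nonincreasing order.

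By the rearrangement inequality, the best matching with occupied set exactly $S$ is the sorted one. Its welfare is $\theta^\downarrow\cdot z(S)$. We show that polynomially many vectors $\theta^\downarrow$ represent all others, following the idea of [CS19].

**Lemma 3.2.** *One can enumerate a family $\mathcal W$ of $(N/\varepsilon)^{O(1/\varepsilon)}$ nonincreasing vectors in $\mathbb R^N_{\ge0}$ with the following property. For every nonincreasing $\theta\in\mathbb R_{\ge0}^N$ with $\theta_1=1$, some $\tilde\theta\in\mathcal W$ satisfies*
$$(1-3\varepsilon)\,\theta\cdot z\ \le\ \tilde\theta\cdot z\ \le\ \theta\cdot z$$
*for all nonincreasing $z\ge0$.*

*Proof.* Define breakpoints by $h_1=1$ and $h_{t+1}=\lfloor(1+\varepsilon)h_t\rfloor+1$, and keep those that are at most $N$. Put $h_0=0$. Let $\Lambda$ consist of 0 and the powers $(1+\varepsilon)^{-s}$, $s\ge0$, that are at least $\varepsilon/N$.

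Let $\mathcal W$ consist of all nonincreasing vectors in $\Lambda^N$ that are constant on each interval $(h_{t-1},h_t]$ and vanish after the last breakpoint. The number $T$ of breakpoints and the size of $\Lambda$ are both $O(\varepsilon^{-1}\log(N/\varepsilon))$. Hence $|\mathcal W|\le2^{T+|\Lambda|}=(N/\varepsilon)^{O(1/\varepsilon)}$.

For $k\in[N]$, let $h(k)$ be the largest breakpoint that is at most $k$. By construction, $h(k)\ge k/(1+\varepsilon)$. With $\theta_{N+1}=0$ we have $\theta=\sum_k(\theta_k-\theta_{k+1})\mathbf 1_{[k]}$. Define
$$\theta':=\sum_k(\theta_k-\theta_{k+1})\mathbf 1_{[h(k)]}\ \le\ \theta .$$
Since $z$ is nonincreasing, its first $h(k)$ entries carry at least an $h(k)/k$ fraction of the sum of its first $k$ entries. Thus $\theta'\cdot z\ge\theta\cdot z/(1+\varepsilon)$.

Round each entry of $\theta'$ down to $\Lambda$. This gives $\tilde\theta\in\mathcal W$ with $\tilde\theta\le\theta$ and $\tilde\theta_k\ge\theta'_k/(1+\varepsilon)-\varepsilon/N$. Using $z_1\le\theta\cdot z$, we obtain
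$$\tilde\theta\cdot z\ \ge\ \frac{\theta\cdot z}{(1+\varepsilon)^2}-\varepsilon z_1\ \ge\ (1-3\varepsilon)\,\theta\cdot z. \qquad ∎$$

> **Algorithm 2: Factorized valuations**
>
> 1. *Before the bids.* For each $\tilde\theta\in\mathcal W$, apply Theorem 2.1 to $N$ advertisers with values $\tilde\theta_iu_j$. Record the occupied set $S_{\tilde\theta}$.
> 2. *After the bids.* Choose a recorded set $S$ that maximizes $\theta^\downarrow\cdot z(S)$, and fill it by the sorted matching.
> 3. Charge advertiser $i$ the optimum of Step 2 with its bid replaced by 0, minus the reported welfare of the other advertisers in the chosen matching.

*Proof of Theorem 3.1.* **Approximation ratio.** The case $\theta=0$ is trivial, so rescale to $\theta^\downarrow_1=1$. Let $\tilde\theta$ be given by Lemma 3.2 for $\theta^\downarrow$, and let $S^*$ be the occupied set of an optimal matching. By Lemma 3.2 and Theorem 2.1,
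$$\theta^\downarrow\cdot z(S_{\tilde\theta})\ \ge\ \tilde\theta\cdot z(S_{\tilde\theta})\ \ge\ \tfrac14\,\tilde\theta\cdot z(S^*)\ \ge\ \tfrac{1-3\varepsilon}{4}\,\mathsf{OPT}.$$
Step 2 does at least as well.

**Truthfulness and efficiency.** Let $\mathcal R$ be the set of all matchings whose occupied set was recorded in Step 1. This set does not depend on the bids, and Step 2 maximizes reported welfare over it exactly.

The utility of advertiser $i$ equals its true value plus the reported welfare of the others, minus a term independent of its bid. Truthful bidding maximizes this quantity over $\mathcal R$. The resulting utility is nonnegative, because replacing a bid by 0 cannot increase the optimum over $\mathcal R$.

The mechanism makes $|\mathcal W|$ calls to Theorem 2.1 and runs Step 2 a total of $n+1$ times. ∎

## 4 Hardness of the Nearest-Neighbor Model

**Theorem 4.1.** *There is a constant $\gamma>0$ such that no polynomial-time algorithm achieves ratio $2+\gamma$ for the Nearest-Neighbor allocation problem unless P = NP. This holds even for instances with three distinct positive distances and two distinct positive values. The same bound holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

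Write $\mathsf{is}(G)$ for the independence number of a graph. We use the following consequence of the bounded-degree hardness theorem of Alon, Feige, Wigderson and Zuckerman.

**Lemma 4.2** ([AFWZ95]). *There is a constant $\Delta$ for which the following problem is NP-hard. Given a graph $G$ of maximum degree at most $\Delta$ and an integer $k$, distinguish $\mathsf{is}(G)\ge k$ from $\mathsf{is}(G)\le k/4$.*

*Proof of Theorem 4.1.* Let $G=(V,E)$ and $k$ be such an instance, and put $D:=\Delta(\Delta+1)$. We always have $\mathsf{is}(G)\ge|V|/(\Delta+1)$, and instances with constant $k$ can be decided by enumeration. We may therefore assume
$$|V|\le(\Delta+1)k,\qquad |E|\le Dk/2,\qquad k\ge2592(\Delta+1)^2. \tag{3}$$
Fix a constant integer $t$ with $4^t\ge36D$, and set
$$\eta:=\frac1{72(\Delta+1)},\qquad K:=k^t .$$
Let $H$ be the graph on $V^t$ in which two tuples are adjacent if they are adjacent in $G$ in some coordinate. A set of tuples is independent exactly when each of its coordinate projections is independent. Hence $\mathsf{is}(H)=\mathsf{is}(G)^t$.

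**The slots.** Each vertex $a\in V$ has a *region*. It contains one *anchor* slot and, for each edge $f\in E$ incident to $a$, a *block* of slots indexed by the vertices of $H$. Distances between distinct slots are:

- 1 if they lie in different regions;
- $\eta$ if they lie in the same block and their indices are adjacent in $H$;
- $2\eta$ otherwise.

Inside a region all distances lie in $[\eta,2\eta]$. A triangle that meets several regions has at least two sides of length 1. So this is a metric of diameter 1.

**The advertisers.** Each $a\in V$ has one *vertex advertiser*, with value 1 for the anchor of $a$. Each edge $f$ has $K$ *edge advertisers*, with value $1/(\eta K)$ for every slot in the two blocks of $f$. All other values are zero. The construction has polynomial size.

**Completeness.** Suppose $G$ has an independent set $I$ of size $k$. Then $H$ has one of size $K$.

Fill the anchors of $I$ with their advertisers. For each edge $f$, choose an endpoint outside $I$, and place the $K$ advertisers of $f$ on an independent set of the block of $f$ in that region.

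Each vertex advertiser that is displayed is alone in its region and contributes 1. Each edge advertiser has discount at least $2\eta$, so each edge contributes at least 2. Thus
$$\mathsf{OPT}\ge2|E|+k. \tag{4}$$

**Soundness.** Suppose $\mathsf{is}(G)\le k/4$, so that $\mathsf{is}(H)\le4^{-t}K$. Take any matching and delete its pairs of value zero, which does not decrease its welfare.

Call an ad *lone* if it is the only ad in its region. Let $I$ be the set of vertices whose vertex advertiser is displayed and lone, and let $e(I)$ be the number of edges of $G$ inside $I$. We bound four contributions.

1. Lone vertex ads contribute $|I|$.
2. The other vertex ads have discount at most $2\eta$, and contribute at most $2\eta|V|$.
3. There are at most $|V|$ lone edge ads, and they contribute at most $|V|/(\eta K)$.
4. Every other edge ad has discount $\eta$ or $2\eta$. Within one block, the ads with discount $2\eta$ form an independent set of $H$. An edge $f$ has $K$ advertisers and two blocks, so its ads of this kind contribute at most
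$$\frac{\eta K+2\eta\cdot4^{-t}K}{\eta K}=1+2\cdot4^{-t}.$$
If both endpoints of $f$ lie in $I$, then $f$ has no displayed ads.

Adding these bounds gives
$$\mathsf{SW}\le|E|+\big(|I|-e(I)\big)+2\cdot4^{-t}|E|+2\eta|V|+\frac{|V|}{\eta K}.$$
Deleting one endpoint of each edge inside $I$ leaves an independent set, so $|I|-e(I)\le k/4$. By (3), the choices of $t$ and $\eta$, and $K\ge k$, each of the last three terms is at most $k/36$. Hence
$$\mathsf{OPT}\le|E|+k/3. \tag{5}$$

**The gap.** By (3), the ratio of the bounds in (4) and (5) is
$$\frac{2|E|+k}{|E|+k/3}=2+\frac{k}{3|E|+k}\ \ge\ 2+\frac{2}{3D+2}.$$
For $\gamma:=1/(3D+2)$, a $(2+\gamma)$-approximation therefore distinguishes the two cases.

Finally, consider a randomized algorithm with this ratio in expectation. Its welfare never exceeds $\mathsf{OPT}$, so in the first case it exceeds the bound in (5) with probability at least a positive constant. In the second case it never does. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

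## Appendix A: Omitted Proofs in Section 2

### A.1 Proof of Lemma 2.3

Given a matching $M$, take the disk $(i,j,\delta(j,S(M)))$ for each $(i,j)\in M$. These disks have distinct advertisers and total weight $\mathsf{SW}(M)$.

Any two of them, $e$ and $f$, satisfy $r_e,r_f\le d(j_e,j_f)$. A slot in $B_e\cap B_f$ would give
$$d(j_e,j_f)<r_e/2+r_f/2\le d(j_e,j_f),$$
which is impossible. The indicator vector of these disks therefore lies in $P$, and $\mathsf{OPT}\le\mathsf{LP}(v)$.

Now let $A$ be separated. Its centers are distinct because $j_e\in B_e$, so $M_A$ is a matching. For $e\in A$, every other center is at distance at least $r_e/2$ from $j_e$, and $r_e/2\le1$. Hence $\delta(j_e,S(M_A))\ge r_e/2$. Multiplying by $v_{i_e,j_e}$ and summing gives $\mathsf{SW}(M_A)\ge w(A)/2$. ∎

### A.2 Proof of Lemma 2.6

Consider the following system in variables $\xi\in\mathbb R^{n\times m}$ and $\tau\in\mathbb R$:
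$$\xi\ge0,\qquad \xi\cdot q/4\ge\tau+1,\qquad \xi\cdot y(M)\le\tau\ \text{ for every matching }M. \tag{6}$$
Suppose a rational point $(\xi,\tau)$ satisfies the first two conditions. Theorem 2.1, applied to the valuations $\xi$, returns a matching with
$$\xi\cdot y(M)\ge\mathsf{LP}(\xi)/4\ge\xi\cdot q/4\ge\tau+1 .$$
So we can find a violated inequality of (6) at every rational point in polynomial time. In particular, (6) is infeasible.

For an infeasible system whose inequalities have polynomial encoding length, the ellipsoid method with a separation oracle finds an infeasible subsystem in polynomial time [GLS88]. Let $M_1,\dots,M_s$ be the matchings in this subsystem, together with the empty matching.

Suppose no convex combination of the vectors $y(M_\ell)$ dominates $q/4$. By the separating hyperplane theorem, some $\xi\ge0$ satisfies
$$\xi\cdot q/4>\max_\ell\ \xi\cdot y(M_\ell).$$
Scale $\xi$ so that the difference is at least 1, and let $\tau$ be the right-hand side. This point satisfies the subsystem, a contradiction.

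The required $\lambda$ therefore exists, and we find it by solving a linear program with $s$ variables. ∎

### A.3 Proof of Proposition 2.8

Theorem 2.1 gives the upper bound. For the lower bound, fix $t\ge2$ and create $t$ groups, each with two sides of $t$ slots. Slots on opposite sides of one group are at distance $1/4$. All other pairs of these slots are at distance $1/2$. Add one slot at distance 1 from all the others. These distances form a metric.

Each side has one advertiser, with value 1 for the slots of that side and 0 elsewhere. Set $x_{(i,j,1)}=1/(t+1)$ whenever $j$ is on the side of $i$.

Each advertiser has total mass $t/(t+1)$. A slot in a group lies in the balls of exactly $t+1$ of these disks: the one centered at it and the $t$ centered on the opposite side. The extra slot lies in none. Thus $x\in P$, and
$$\mathsf{LP}(v)\ge\frac{2t^2}{t+1}.$$

Now take any matching and delete its pairs of value zero. A group with two ads contributes $1/4+1/4$. A group with one ad contributes at most $1/2$, unless that ad is the only one on the page. Hence $\mathsf{OPT}\le\max\{1,t/2\}=t/2$, and
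$$\frac{\mathsf{LP}(v)}{\mathsf{OPT}}\ge\frac{4t}{t+1},$$
which tends to 4. ∎
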